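# Optimal Approximation Orders for Well-Conditioned Scores: Lower Bounds and Constructions for the Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A predict-then-optimize method fits a $p$-dimensional parameter by minimizing a score and then converts it into a decision. Debiasing targets the error of the fit, but leaves the regret of the pseudo-true decision untouched. For the newsvendor with an $s$-smooth log-density, Lyu (2025) bounds this regret by $O(p^{-2s})$ using a log-linear sieve.

We determine how small the regret can be for demand in $[0,1]$, when the score is smooth and strongly convex with condition number $\kappa>1$ and the map from parameters to decisions is arbitrary. Over all demand laws, the best worst-case regret is $\exp(-\Theta(p+\log\kappa))$. Over a $W^{s,\infty}$ ball of log-densities, with integer $s\ge1$ and fixed $\kappa$, it is $\exp(-\rho_s^{\,p+o(p)})$. Here $\rho_1$ is the golden ratio, $\rho_2$ is the tribonacci constant, and
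$$\rho_s=\frac{1+\sqrt{2s+3}}2\qquad(s\ge3).$$
On the same ball, log-linear models with any basis, and scores with $\kappa=1$, cannot beat order $p^{-2s-2}$.

## 1 Introduction

Many methods for contextual stochastic optimization compress the conditional law of an outcome into a finite vector $\theta(x)$, and then act on that vector. Their excess risk has two parts. One comes from estimating $\theta(x)$. The other remains with unlimited data, because $\theta(x)$ may not determine the optimal decision.

Lyu (2025) addresses the first part through an orthogonalized risk. That framework admits a general score whose Hessian lies between two positive multiples of the identity (Assumption 6.1 there). For the newsvendor, the second part is bounded by $O(J^{-2s})$ using a log-linear sieve with $J$ basis functions. This bound determines the choice of $J$ and the final rate.

We ask how far the second part can be reduced under the same assumption on the score. Some such assumption is needed for the question to have content. The newsvendor cost is itself a convex score with one parameter and no approximation error, but it is neither smooth nor strongly convex.

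We make three contributions. First, we treat arbitrary demand laws on $[0,1]$. For every fixed $\kappa>1$, regret $\epsilon$ requires $\Theta(\log(1/\epsilon))$ parameters, and that many suffice. Improving the regret through the condition number alone requires $\kappa$ to grow polynomially in $1/\epsilon$.

Second, as our main result, we find the exact order on the smooth demand class. For integer $s\ge1$ and fixed $\kappa>1$, the least sufficient dimension is
$$(1+o(1))\,\frac{\log\log(1/\epsilon)}{\log\rho_s}.$$
For $s\le2$, the optimal order is that of classical interpolation methods for root finding. For $s\ge3$, it is attained by letting each measurement depend weakly on its own value. The order exceeds $2$ when $s\ge4$ and grows like $\sqrt{s/2}$. The lower bound shows that no other coupling of the coordinates does better.

Third, we show that the logarithmic dimension need not cost anything in the statistical rate. For bounded conditional densities and a Hölder optimal decision of order at most one, a plug-in rule with $\lceil\log_2 n\rceil$ parameters attains the usual conditional-quantile rate.

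Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents the two main tools. Section 5 states the bounds, Section 6 applies them with covariates, and Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

**Contextual Optimization and Linear Statistics.** Elmachtoub and Grigas (2022) and Hu et al. (2022) compare decision-focused and plug-in methods. The sieve in Lyu (2025) belongs to the exponential-family approximation theory of Barron and Sheu (1991), and its pseudo-true parameter depends only on finitely many expectations. For such statistics, Gopalan et al. (2024) show that the $\epsilon$-approximate dimension of convex Lipschitz functions on an interval is $\epsilon^{-2/3}$, up to logarithms. Their statistics serve all those costs at once. We fix one newsvendor cost and allow nonlinear statistics.

**Dimension of Convex Surrogates.** Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of consistent convex losses through the level sets of their minimizers. Bounds valid for all convex losses cannot exceed one for a quantile. Frongillo and Kash (2021) study exact elicitation, including by strongly convex losses. Frongillo and Waggoner (2021) show that smoothness and strong convexity limit regret transfer. Khurana et al. (2025) construct one-dimensional differentiable surrogates for ordered finite decisions. We know of no earlier lower bound on dimension in terms of accuracy and condition number for this problem.

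**Root Finding.** The golden and tribonacci orders of interpolation methods are classical (Traub, 1964). Brent et al. (1973) prove that iterations using one new function value per step have order at most two. Colbrook (2026) proves the Kung–Traub bound $2^{n-1}$ for iterations without memory that use $n$ function or derivative evaluations. As in that literature, our lower bounds construct indistinguishable functions with separated roots. However, a score defines its coordinates simultaneously, so there is no sequence of queries for an adversary to answer. Gradient descent reduces convex minimization to expectation queries (Feldman et al., 2017), but spends $p$ queries per iteration and does not preserve the order.

## 3 Problem Formulation

### 3.1 The Newsvendor Regret

Demand $Y$ takes values in $[0,1]$. Fix $\alpha\in(0,1)$ and let
$$c(z,y)=\alpha(y-z)^++(1-\alpha)(z-y)^+.$$
For a law $P$ with distribution function $F_P$, put $R_P(z)=\mathbb E_Pc(z,Y)$ and $\mathcal E(z;P)=R_P(z)-\min R_P$. We repeatedly use
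$$R_P(z')-R_P(z)=\int_z^{z'}(F_P(u)-\alpha)\,du.\tag{1}$$
In particular, if the density lies in $[a,b]$ and $z^*$ is the $\alpha$-quantile, then
$$\tfrac a2(z-z^*)^2\le\mathcal E(z;P)\le\tfrac b2(z-z^*)^2\qquad(z\in[0,1]).\tag{2}$$

### 3.2 Scores and Pseudo-True Decisions

**Definition 3.1 (Procedure).** A *$(p,\kappa)$-procedure* consists of a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior, a score $\ell(y,\theta)$, and an arbitrary link $\psi:\Theta\to[0,1]$. The score is twice continuously differentiable in $\theta$. Both $\ell$ and $S=\nabla_\theta\ell$ are bounded and measurable, and for some $\mu>0$,
$$\mu I\preceq\nabla^2_\theta\ell(y,\theta)\preceq\kappa\mu I\qquad\text{for all }y,\theta.$$
The pseudo-true parameter is $\theta(P)=\arg\min_{\theta\in\Theta}\mathbb E_P\ell(Y,\theta)$.

**Definition 3.2 (Optimal Approximation Regret).** For a class $\mathcal P$ of laws,
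$$\mathfrak R(\mathcal P;p,\kappa)=\inf_{(p,\kappa)\text{-procedures}}\ \sup_{P\in\mathcal P}\ \mathcal E\big(\psi(\theta(P));P\big).$$

**Remark 3.1 (Relation to Model-Based Risk).** A demand model $\{P_\theta\}$ gives the link $\psi(\theta)\in\arg\min_zR_{P_\theta}(z)$. The orthogonalized risk agrees with the model risk at the pseudo-true parameter (Lyu, 2025, Proposition 4.1). Thus $\psi(\theta(P))$ is the population target of both the plug-in and the orthogonalized rule. We do not use the estimation bound in Theorem 6.1 of that paper.

## 4 Methodology: The Score Operator and Triangular Schemes

### 4.1 Stability of the Score Operator

For a signed measure $g$ with total variation norm $\|g\|$, define
$$T_Pg=\int S(y,\theta(P))\,dg(y)\in\mathbb R^p.$$
Both lower bounds use the conditioning of the score only through the following lemma.

**Lemma 4.1 (Stability).** *If $P$ and $P+h$ are probability measures, then*
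$$|(T_{P+h}-T_P)g|\le\kappa\,|T_Ph|\,\|g\|\qquad\text{for every }g.$$
*If $T_Ph=0$, then $\theta(P+h)=\theta(P)$.*

The proof is in Section A.1. The change in the operator is controlled by $|T_Ph|$, which can be much smaller than $\|h\|$. A perturbation can therefore move the quantile while preserving the larger singular values of $T_P$. We build up independent directions one at a time, until the rank bound $p$ forces a useful perturbation into the kernel.

### 4.2 From Estimating Equations to a Score

**Definition 4.1 (Triangular Scheme).** A *scheme* of length $p$ with slopes in $[\lambda_-,\lambda_+]\subset(0,\infty)$ consists of continuous functions $m_k(y;t_1,\dots,t_k)$, $k\le p$, and a continuous output $\zeta:\mathbb R^p\to[0,1]$. The difference quotients of $m_k$ in $t_k$ lie in $[\lambda_-,\lambda_+]$, and $m_k$ is bounded on $\{t_k=0\}$. The vector $t(P)$ is obtained by solving $\mathbb E_Pm_k=0$ successively.

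**Lemma 4.2 (Realization).** *Given a scheme, $\kappa>\lambda_+/\lambda_-$ and $\epsilon>0$, there is a $(p,\kappa)$-procedure with a continuous link and interior minimizers such that*
$$|\psi(\theta(P))-\zeta(t(P))|\le\epsilon\qquad\text{for every }P.$$

The proof is in Section A.2.

**Remark 4.1 (Intuition for the New Order).** Let $e_k$ be the error of the $k$th root estimate. A secant step leaves a curvature error of size $e_ke_{k-1}$. Curvature smoothed at bandwidth $b$ is the expectation of a function of size $b^{-2}$. Including it in the same estimating equation changes the slope by $O(e_{k-1}/b^2)$, which is allowed when $b$ is somewhat larger than $\sqrt{e_{k-1}}$. The remaining error is $e_ke_{k-1}b^{s-1}$. This suggests $\rho^2=\rho+(s+1)/2$, as proved for $s\ge3$ in Appendix B.

## 5 Theoretical Analysis

### 5.1 Assumptions

Let $\mathcal P_{\rm all}$ be the set of all laws on $[0,1]$. The smooth class is that of Assumption B.4 in Lyu (2025), with an explicit norm bound.

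**Assumption 5.1 (Smooth Demand).** For a fixed integer $s\ge1$ and $M>0$, the class $\mathcal P_s$ consists of the densities $f$ on $[0,1]$ with $\max_{0\le i\le s}\|(\log f)^{(i)}\|_\infty\le M$.

We first record what a standard dimension count gives for linear statistics.

**Proposition 5.1 (Log-Linear Models).** *Let $B:[0,1]\to\mathbb R^p$ be bounded and measurable. Any decision that depends on $P$ only through $\mathbb E_PB(Y)$ has worst-case regret at least $c\,p^{-2s-2}$ on $\mathcal P_s$, where $c=c(s,M,\alpha)>0$.*

The proof is in Section B.1. The proposition covers every log-linear likelihood. It also covers $\kappa=1$, since then $S(y,\theta)=\mu\theta-B(y)$ for some $B$.

### 5.2 Main Theorems

**Theorem 5.1 (Arbitrary Demand).** *For all $p\ge1$ and $\kappa>1$,*
$$\frac{\alpha(1-\alpha)}{\kappa\,18^{p+1}}\le\mathfrak R(\mathcal P_{\rm all};p,\kappa)\le\min\Big\{2^{-p-1},\frac3{\sqrt{\kappa-1}}\Big\}.$$
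*Hence $\log(1/\mathfrak R)\asymp p+\log\kappa$, with constants depending only on $\alpha$.*

The proof is in Sections A.3 and A.4.

Let $\rho_s>1$ solve
$$\rho^3=\rho^2+\rho+(s-1)\max\{1,\rho/2\}.\tag{3}$$
Thus $\rho_1=1.618\ldots$, $\rho_2=1.839\ldots$, and $\rho_s=(1+\sqrt{2s+3})/2$ for $s\ge3$.

**Theorem 5.2 (Exact Order for Smooth Demand).** *Under Assumption 5.1, for all $p\ge1$ and $\kappa>1$,*
$$c\,\rho_s^{\,p}\le\log\frac1{\mathfrak R(\mathcal P_s;p,\kappa)}\le C\,\rho_s^{\,p}\log(2\kappa p).$$
*Here $C$ depends only on $(s,M,\alpha)$, and $c>0$ may also depend on $\kappa$.*

The proof is in Sections B.2 and B.3.

**Remark 5.1 (Role of the Condition Number).** The regret is at best polynomial in $p$ at $\kappa=1$, and doubly exponential at every $\kappa>1$. The order $\rho_s$ does not depend on $\kappa>1$. It is unchanged even if $\kappa$ grows with $p$, provided $\log\log\kappa=o(p)$.

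**Remark 5.2 (Scope).** The lower bounds allow every link, and hence every demand model. The constructions use coordinates of very different scales. We do not control the derivatives of their links, and so do not control the constants in Assumption 6.2 of Lyu (2025).

Definition 3.1 also does not require the score to be proper for a model. On $\mathcal P_s$, this can be arranged. For each attained $\theta$, choose $P_\theta\in\mathcal P_s$ with $\theta(P_\theta)=\theta$. The score is strictly proper for this family. By (2), using the quantile of $P_\theta$ multiplies the worst-case regret by at most $4e^{2M}$.

## 6 Application: The Contextual Newsvendor

The lower bounds carry over to contextual problems by taking $Y$ independent of $X$. The construction for Theorem 5.1 also applies to empirical distributions, which gives a finite-sample consequence.

**Corollary 6.1 (Total Excess Risk).** *Let $X\in[0,1]^d$. Suppose that every conditional demand density lies in $[\delta,1/\delta]$, and that the optimal decision $z^*(x)$ is $\beta$-Hölder with $0<\beta\le1$. For every $\kappa>1$ and $n\ge2$, there is a $(\lceil\log_2n\rceil,\kappa)$-procedure whose plug-in rule, fitted on a regular partition from $n$ i.i.d. observations, has expected excess risk $O(n^{-2\beta/(2\beta+d)})$.*

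*Proof.* By Theorem 5.1, choose a procedure with regret at most $1/n$ for every law. Divide the covariate space into $k^d$ cubes and minimize the empirical score in each.

Consider a cube $Q$ with $n_Q\ge1$ observations. Let $F_Q$ and $z_Q$ be the distribution function and quantile of $Y$ given $X\in Q$. The fitted decision $\hat z$ has empirical regret at most $1/n$, so (1) and (2) give
$$\tfrac\delta2(\hat z-z_Q)^2\le n^{-1}+\|\hat F_Q-F_Q\|_\infty|\hat z-z_Q|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E[\|\hat F_Q-F_Q\|_\infty^2\mid n_Q]\le C/n_Q$. Hence $\mathbb E[(\hat z-z_Q)^2\mid n_Q]\le C/(1+n_Q)$, also for an empty cube.

We have $\mathbb P(X\in Q)\,\mathbb E(1+n_Q)^{-1}\le1/n$. Also, $z_Q$ lies between the extreme values of $z^*$ on $Q$. By (2), the excess risk is $O(k^d/n+k^{-2\beta})$. Take $k\asymp n^{1/(2\beta+d)}$. ∎

The rate is the classical one for conditional quantiles (Chaudhuri, 1991). The corollary shows that it is available within the class of well-conditioned scores, without the factor $J$ or the term $J^{-2s}$ of the sieve bound.

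## 7 Conclusion

Polynomial approximation error is unavoidable for log-linear models, but it is not imposed by smoothness and strong convexity of the score. Those conditions permit exponential decay for arbitrary demand and doubly exponential decay of order $\rho_s$ for smooth demand, and nothing faster.

**Future Directions.**

- **Constants.** We have not determined the best base in Theorem 5.1, or whether the factor $\log p$ in Theorem 5.2 is needed.
- **Stable links.** A bound on the derivatives of the link may change both answers.

## A General Analysis

### A.1 Proof of Lemma 4.1 (Stability)

Write $Q=P+h$, $\theta=\theta(P)$, $\theta'=\theta(Q)$ and $m_Q(\cdot)=\mathbb E_QS(Y,\cdot)$. Strong convexity and the two first-order optimality inequalities give
$$\mu|\theta-\theta'|^2\le\langle m_Q(\theta)-m_Q(\theta'),\theta-\theta'\rangle\le\langle T_Ph,\theta-\theta'\rangle.$$
Thus $|\theta-\theta'|\le|T_Ph|/\mu$. Since $S(y,\cdot)$ is $\kappa\mu$-Lipschitz, both claims follow. ∎

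### A.2 Proof of Lemma 4.2 (Realization)

**Step 1: Define the score.** Choose $R$ so that $\lambda_-R\ge2+\sup_{t_k=0}|m_k|$ for all $k$. Fix $\delta\in(0,1)$. Mollification in $t$ gives functions $\tilde m_k$ that are smooth in $t$, have the same slope bounds, and are within $\delta$ of $m_k$ for $t\in[-R,R]^p$.

For small $\eta>0$, put $\theta_k=\eta^kt_k$ and let $\Theta$ be the image of this box. Define
$$\ell(y,\theta)=\sum_{k=1}^p\eta^{2k}\int_0^{t_k}\tilde m_k(y;t_1,\dots,t_{k-1},u)\,du.$$
The $k$th summand contributes to the Hessian entry $(i,j)$ only when $i,j\le k$. The contribution is then $\eta^{2k-i-j}$ times a bounded function. Hence, uniformly,
$$\nabla_\theta^2\ell=\operatorname{diag}(\partial_k\tilde m_k)+O(\eta),\qquad\eta^{-2k}\,\partial\ell/\partial t_k=\tilde m_k+O(\eta^2).$$
For small $\eta$, the condition number is at most $\kappa$.

**Step 2: Locate the minimizer.** On the faces $t_k=\pm R$, the derivative in $t_k$ has the sign of $t_k$. The minimizer $\hat t$ is therefore interior, and $|\mathbb E_Pm_k(Y;\hat t)|\le2\delta$ for small $\eta$. The point $t(P)$ also lies in the box. With $\omega$ a common modulus of continuity of the $m_k$ there,
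$$\lambda_-|\hat t_k-t_k(P)|\le2\delta+\omega\Big(\max_{i<k}|\hat t_i-t_i(P)|\Big).$$
By induction, $\hat t\to t(P)$ uniformly in $P$ as $\delta\to0$. Take $\psi(\theta)=\zeta(t)$. ∎

### A.3 Proof of Theorem 5.1: Upper Bounds

**Step 1: Continuous bisection.** For $\epsilon>0$, let $\iota(u)=\min\{1,(1+u/\epsilon)^+\}$ and $F(z)=\mathbb E_P\iota(z-Y)$. This is the distribution function of $Y-\epsilon U$, with $U$ independent and uniform on $[0,1]$. The set
$$\mathcal G=\{z\in[-\epsilon,1]:|F(z)-\alpha|\le\epsilon\}$$
is a nonempty interval. By (1) and the Lipschitz continuity of $c$, its points have $P$-regret $O(\epsilon)$.

Start with $[-\epsilon,1]$. Given an interval with midpoint $x_k$ and half-length $w_k$, measure $t_k=F(x_k)-\alpha$ using
$$m_k=t_k-\iota(x_k-y)+\alpha.$$
The next interval has endpoints $x_k$ and $x_k-w_k\operatorname{clip}_{[-1,1]}(t_k/\epsilon)$.

Every interval meets $\mathcal G$. Indeed, either $x_k\in\mathcal G$, or the full half on the side of $\mathcal G$ is retained. After $p$ steps, the midpoint is within $(1+\epsilon)2^{-p-1}$ of $\mathcal G$. Clip it to $[0,1]$. This is a scheme with slope one, so Lemma 4.2 and $\epsilon\to0$ give $\mathfrak R\le2^{-p-1}$.

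**Step 2: A single parameter.** Put $b=(\kappa-1)^{-1/2}$, let $N$ be standard normal, and take
$$\ell(y,\theta)=\mathbb Ec(\theta,y+bN)+b\theta^2/2,\qquad\theta\in[0,1].$$
Its second derivative lies in $[b,b+1/b]$, and $|\ell(y,\theta)-c(\theta,y)|\le3b/2$. The identity link has regret at most $3b$. Unused coordinates can be added with quadratic scores. ∎

### A.4 Proof of Theorem 5.1: Lower Bound

Fix a procedure. Put $a=\alpha(1-\alpha)/\kappa$ and $a_k=a9^{-k}$. For an interval $J=[u,v]$ with endpoints in $2^{-p-1}\mathbb Z$ and $u<v$, let $h_J=\delta_u-\delta_v$.

**Step 1: Construction.** Start with $P_1=\alpha\delta_0+(1-\alpha)\delta_1$ and $I_0=[0,1]$. At stage $k$, we have a law $P_k$, a dyadic interval $I_{k-1}$ of length $2^{1-k}$, and intervals $J_1,\dots,J_{k-1}$ that avoid its interior. The distribution function of $P_k$ equals $\alpha$ on that interior. Write $T_k=T_{P_k}$.

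For $i\le k$, define the linear map $C_i^k$ as follows. It subtracts from $h$ the combination of $h_{J_1},\dots,h_{J_{i-1}}$ that minimizes the length of the resulting $T_k$-image. Let $\mathcal J_k$ be the set of grid intervals contained in one half of $I_{k-1}$. Choose $J_k\in\mathcal J_k$ attaining
$$d_k=\max_{J\in\mathcal J_k}|T_kC_k^kh_J|.$$
Stop if $d_k=0$. Otherwise, let $I_k$ be the half that does not contain $J_k$. Note that $\mathcal J_{k+1}\subset\mathcal J_k$.

Let $x_0$ be the endpoint of $I_{k-1}$ in the discarded half. Let $x_1,x_2$ be the endpoints of $J_k$, and let $x_3$ be the midpoint of $I_{k-1}$. Set
$$P_{k+1}=P_k+a_k\sum_{l=1}^3C_k^k(\delta_{x_l}-\delta_{x_0}).$$
The distribution function is unchanged inside $I_k$, and $|T_k(P_{k+1}-P_k)|\le3a_kd_k$. Steps 2 and 3, proved together by induction on $k$, show that the construction is well defined.

**Step 2: Control the elimination.** We claim that, for $i\le k$ and $J\in\mathcal J_i$:

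- (a) The coefficient of $h_{J_j}$ in $C_i^kh_J$ has magnitude at most $2\cdot3^{i-1-j}$ for $j<i$. Hence $\|C_i^kh_J\|\le2\cdot3^{i-1}$.
- (b) $|T_kC_i^kh_J|\le\frac43d_i$ and $|T_kC_i^kh_{J_i}|\ge\frac23d_i$.

At earlier stages, (b) gives $d_j\le\frac43d_i$ for $i\le j<k$. By Lemma 4.1, whenever $\|g\|\le2\cdot3^{i-1}$,
$$|(T_k-T_i)g|\le4\kappa d_i\Big(\sum_{j\ge i}a_j\Big)\,2\cdot3^{i-1}\le d_i/3.\tag{4}$$

Now induct on $i$. Statement (a) is immediate for $i=1$. Given (a), apply (4) to $C_i^ih_J$ and to $C_i^kh_{J_i}$. The minimizing properties of $C_i^k$ and $C_i^i$ yield the two parts of (b). In particular, the vectors $T_kh_{J_j}$, $j\le i$, are independent when $i<k$.

For such $i$, Gram–Schmidt gives
$$C_{i+1}^kh_J=C_i^kh_J-\gamma\,C_i^kh_{J_i},$$
with $|\gamma|\le2$ by (b). This proves (a) for $i+1$.

**Step 3: Check positivity.** Stage $i$ deposits mass $a_i$ at each of $x_1,x_2,x_3$, counted with multiplicity. By (a), later multiples of $h_{J_i}$ remove from either endpoint at most
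$$\sum_{k>i}3a_k\cdot2\cdot3^{k-1-i}=a_i.$$
Later uses of the midpoint as $x_0$ remove at most $\sum_{k>i}3a_k<a_i$. Uses of $0$ or $1$ as $x_0$ remove at most $3a/8$, which the initial atoms cover. All the measures are therefore nonnegative.

**Step 4: Conclude.** Independence in $\mathbb R^p$ forces a stop at some $k\le p+1$. Then $g=C_k^kh_{I_{k-1}}$ lies in $\ker T_k$, because $h_{I_{k-1}}$ is the sum of the measures for the two halves. The measures $P_k\pm a_kg$ use no more than the stage-$k$ allowances in Step 3, so both are laws. By Lemma 4.1, they receive the same decision.

Their distribution functions equal $\alpha\pm a_k$ inside $I_{k-1}$. By (1), their regrets sum to at least $a_k2^{1-k}$. One regret is therefore at least $a18^{-(p+1)}$. ∎

## B Theoretical Analysis for Smooth Demand

We identify a smooth function $G$, compactly supported in $(0,1)$, with the signed measure $G'(y)\,dy$. Write $\rho=\rho_s$.

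### B.1 Proof of Proposition 5.1

Apply Lemma C.1 to $TG=\int B\,G'$, using $p+1$ points in a small fixed neighborhood of $\alpha$ and $b\asymp1/p$. This gives a point $z$ and $G_0\in\ker T$ with $G_0(z)=1$.

Let $F(y)=y+(\alpha-z)\chi_0(y)$, where $\chi_0$ is a fixed smooth cutoff equal to one near $\alpha$. If the neighborhood and $c$ are small enough, both $F$ and $F+cb^{s+1}G_0$ define laws in $\mathcal P_s$ with densities in $[1/2,2]$. They have the same value of $\mathbb EB(Y)$, and their quantiles differ by at least $cb^{s+1}/2$. Apply (2). ∎

### B.2 Proof of Theorem 5.2: Construction

**Step 1: Preliminaries.** It suffices to define each $m_k$ on the histories $(t_1,\dots,t_{k-1})$ generated by $\mathcal P_s$. These form a compact set, by the Arzelà–Ascoli theorem. A continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends with values in that convex set (Dugundji, 1951). Applied in $C([0,1]\times\mathbb R)$, this extends $m_k$ while preserving its slope and boundedness conditions. The output extends in the same way.

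Use $\iota$ and $F$ from Section A.3, and let $F(z^*)=\alpha$. The point $z^*$ is within $\epsilon$ of the true quantile. On a fixed neighborhood of it, $e^{-M}\le F'\le e^M$, and the derivatives through order $s+1$ are uniformly bounded.

For a large constant $A$, set
$$e_k=A^{-2k}\exp(-\rho^k).$$
Constants $C$ in this section do not depend on $A,k,p$ or $\epsilon$.

We construct estimates with $|\hat z_k-z^*|\le e_k$. For small $\epsilon$, a fixed number $k_0$ of bisection steps gives accuracy $e_3$. Use this estimate as $\hat z_1$ and $\hat z_2$, and also as $\hat z_3$ if $s\le2$. Index the remaining coordinates from $1$. With $x_k=\hat z_k+2e_k$,
$$e_k\le x_k-z^*\le3e_k,\qquad e_{k-1}/2\le x_{k-1}-x_k\le3e_{k-1}.$$

**Step 2: The cases $s=1,2$.** Measure $t_k=F(x_k)-\alpha$. For $k\ge3$, interpolate $F^{-1}$ at $F(x_{k-s}),\dots,F(x_k)$ by a polynomial of degree at most $s$. Let $\hat z_{k+1}$ be its value at $\alpha$. The interpolation remainder is at most
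$$C\prod_{i=0}^se_{k-i}\le e_{k+1}$$
for large $A$, because $\rho^{k+1}=\sum_{i=0}^s\rho^{k-i}$.

**Step 3: The equations for $s\ge3$.** Let $K$ be a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,s$ vanish. Write $\iota_b$ and $F_b$ for the convolutions of $\iota$ and $F$ with $b^{-1}K(\cdot/b)$. Then
$$|\iota_b''|\le Cb^{-2},\qquad|\iota_b'''|\le Cb^{-3},\qquad|F''-F_b''|\le Cb^{s-1}\ \text{ near }z^*.$$
Choose $b_k^2=A^{k/(s+1)}e_{k-1}$, so that $e_k\le b_k\le A^{-1/2}$ for $k\ge2$.

We maintain a function $Q_k(y)$, determined by the history, that satisfies
$$F(x_k)-\alpha=(x_k-\hat z_{k+1})\,\mathbb EQ_k(Y).\tag{5}$$
First measure $F(x_1)-\alpha$, and put $Q_1\equiv q=(F(x_1)-\alpha)/(2e_1)$. Then $q\in[e^{-M}/2,\,3e^M/2]$.

For $k\ge2$ and $z\in[x_k-4e_k,x_k]$, define
$$Q_k(y;z)=\frac{x_{k-1}-\hat z_k}{x_{k-1}-z}\,Q_{k-1}(y)+(x_k-x_{k-1})\,\iota_{b_k}(\cdot-y)[x_{k-1},x_k,z],$$
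where brackets denote divided differences. For other $z$, clip $z$ to this interval. The $k$th equation uses
$$m_k(y;t)=q^{-1}\{t\,Q_k(y;x_k-t)-\iota(x_k-y)+\alpha\}.$$
Set $\hat z_{k+1}=x_k-t_k$ and $Q_k(y)=Q_k(y;\hat z_{k+1})$. This preserves (5).

**Step 4: Slopes and accuracy.** Suppose that $|Q_{k-1}|\le2q$. The derivative bounds show that both $Q_k(y;z)$ and $\partial_t\{tQ_k(y;x_k-t)\}$ differ from $Q_{k-1}(y)$ by at most
$$C\big(e_k/e_{k-1}+e_{k-1}/b_k^2\big).$$
The sum of these bounds over $k$ tends to zero as $A\to\infty$. For any fixed $\gamma\in(0,1/2)$, induction therefore keeps $Q_k/q$ and all slopes in $[1-\gamma,1+\gamma]$. Choose $\gamma$ with $(1+\gamma)/(1-\gamma)<\kappa$.

By (5) at stage $k-1$,
$$\begin{aligned}\mathbb EQ_k(Y;z^*)&=F[x_{k-1},z^*]+(x_k-x_{k-1})F_{b_k}[x_{k-1},x_k,z^*]\\&=F[x_k,z^*]+O(e_{k-1}b_k^{s-1}).\end{aligned}$$
Thus $|\mathbb Em_k(Y;x_k-z^*)|\le Ce_ke_{k-1}b_k^{s-1}$. The lower slope bound gives
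$$|\hat z_{k+1}-z^*|\le Ce_ke_{k-1}b_k^{s-1}\le A^ke_ke_{k-1}^{(s+1)/2}\le e_{k+1}.$$
The last inequality uses $\rho^2=\rho+(s+1)/2$ and $(s+1)(k-1)\ge k+2$.

**Step 5: Conclude.** With $p=k_0+k$ coordinates and $k\ge3$, Lemma 4.2, (2) and $\epsilon\to0$ give $\mathfrak R\le e^Me_{k+1}^2/2$. Hence $\log(1/\mathfrak R)\ge c\rho^p$. Theorem 5.1 covers the finitely many smaller $p$. ∎

### B.3 Proof of Theorem 5.2: Lower Bound on Regret

Fix a procedure. We construct laws $P_j\in\mathcal P_s$ with distribution functions $F_j$ and quantiles $z_j$. The notation $e_j,b_j,A$ is reset in this section.

**Step 1: Scales.** Put $D=C_sp^2$, with $C_s$ sufficiently large. Put $\tau=c/(\kappa D^2)$, with $c=c(s,M,\alpha)$ sufficiently small. Start with $e_{-2}=\tau^2$, $e_{-1}=\tau^4$ and $e_0=\tau^6$. Define
$$b_j=\tau\min\{e_{j-1},\sqrt{e_j}\},\qquad\pi_j=\frac{e_{j-1}e_{j-2}}{b_{j-2}^2},\qquad e_j=\tau b_{j-2}^{s+1}\pi_j,\tag{6}$$
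where the first formula applies for $j\ge-1$ and the others for $j\ge1$. For $j\ge-1$ we have $e_j\le\tau^2e_{j-1}$ and $e_j\le\tau^4$. Therefore
$$b_{j+1}\le\tau e_j,\qquad e_j\le\tau b_j,\qquad\min\{(e_j/b_j)^2,\pi_{j+1}\}\ge e_j/\tau^2\qquad(j\ge0).\tag{7}$$

Writing $e_j=\tau^{n_j}$ gives
$$n_j=s+n_{j-1}+n_{j-2}+(s-1)\max\{n_{j-3},n_{j-2}/2\}.$$
By (3) and induction, $n_j\le C\rho^j-s$ for a constant $C$ depending only on $s$. It thus suffices to find two laws in $\mathcal P_s$ with the same parameter and quantiles at least $e_{p+1}$ apart.

**Step 2: Perturbation spaces.** For $j\ge-1$, we introduce a Euclidean coefficient space $\Phi_j\cong\mathbb R^3$. Its basis corresponds to three functions equal to $((y-z_j)/b_j)^i$, $i=0,1,2$, on
$$Z_j=\{y:|y-z_j|\le b_j/2\}.$$
For $j\le1$, take $z_j=\alpha$ and use the cutoff monomials in the proof of Lemma C.1. Later blocks will come from that lemma. We will have $|z_{j+1}-z_j|\le e_j$, so the intervals $Z_j$ are nested.

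Let $E_j$ be the orthogonal sum of $\Phi_{-1},\dots,\Phi_j$, and let $G_x$ be the function with coefficients $x\in E_j$. For $j\le p+2$, the function $G_x$ is quadratic on $Z_j$, and
$$\|G_x'\|_1\le D|x|,\qquad\|G_x^{(i)}\|_\infty\le Db_j^{-i}|x|\quad(0\le i\le s+1).\tag{8}$$
Singular values $\sigma_i$ are listed in decreasing order and padded with zeros.

**Step 3: Induction hypotheses.** Let $c_0$ be the constant of Lemma C.2. Put $c_2=c_0/16$, $c_1=c_0c_2/4$ and $\nu=1/(100D)$. At stage $j$, write $Ax=T_{P_j}G_x$. We maintain three properties.

- **(H1)** Some unit $v\in E_{j-2}$ satisfies
$$|Av|\le25\,\sigma_j(A|E_{j-2}),\qquad|G_v(z_j)|\ge c_1\pi_j.$$
- **(H2)** Some unit $w\in E_{j-1}$ satisfies
$$|Aw|\le12\,\sigma_{j+1}(A|E_{j-1}),\qquad|G_w(z_j)|+e_{j-1}|G_w'(z_j)|\ge c_2(e_{j-1}/b_{j-1})^2.$$
- **(H3)** If $j\ge2$, then $|A\phi|\le\nu\,\sigma_{j-1}(A|E_{j-2})\,|\phi|$ for all $\phi\in\Phi_j$.

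The vector $v$ can move the quantile now. The vector $w$ will take that role at the next stage, and $\Phi_j$ will supply its successor.

Start with $P_1$ uniform. Take $v=(1,0,0)\in\Phi_{-1}$, noting that $\pi_1=\tau^4$. Take $w$ in the span of the first two basis vectors of $\Phi_0$, orthogonal to the top right singular vector of $A|E_0$. The hypotheses hold at $j=1$.

**Step 4: Choose the next quantile.** Put $\sigma=\sigma_j(A|E_{j-2})$ and suppose that $\sigma>0$. Let $u_1,\dots,u_j$ be the top right singular vectors of $A|E_{j-2}$, and let $U$ be their span. We prepare two candidates for the successor of $w$.

First, choose a plane of vectors $\phi\in\Phi_j$ with $A\phi\perp Au_j$. From each, subtract the combination of $u_1,\dots,u_{j-1}$ that makes its image orthogonal to their images. By (H3), the correction has norm at most $\nu|\phi|$. This gives a plane $V\subset E_j$ with $AV\perp AU$.

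Second, choose a unit $\phi\in\Phi_j$ orthogonal to the $j$th and $(j+1)$st right singular vectors of $A|E_j$. Its projection on the first $j-1$ has norm at most $\nu$, again by (H3). Remove this projection and normalize. The resulting $w^*$ satisfies $|Aw^*|\le\sigma_{j+2}(A|E_j)$.

Let $g_x(\xi)=G_x(z_j+e_j\xi)$ for $\xi\in[0,1]$, and let $\|g_x\|_*$ be the sum of the absolute values of its coefficients. By (8), a correction of norm $\nu|\phi|$ changes each coefficient in the variable $(y-z_j)/b_j$ by at most $|\phi|/100$. Rescaling, and using (H2) for $w$, gives
$$\|g_x\|_*\ge\tfrac14(e_j/b_j)^2|x|\quad(x\in V\text{ or }x=w^*),\qquad\|g_w\|_*\ge c_2\pi_{j+1}.$$

Apply Lemma C.2 to $g_w$, $g_{w^*}$ and $\{g_x:x\in V\}$. It gives a subinterval of $[z_j,z_j+e_j]$ of length $c_0e_j$. By (7), this contains $p+1$ points with disjoint $b_{j+1}$-neighborhoods. Lemma C.1 selects one of them, $z_{j+1}$, and a block $\Phi_{j+1}$ annihilated by $T_{P_j}$.

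Write $\Lambda(x)=G_x(z_{j+1})$. Our choice ensures that
$$|\Lambda(w)|\ge c_0c_2\pi_{j+1},\tag{9}$$
$$|\Lambda(x)|+e_j|G_x'(z_{j+1})|\ge\tfrac{c_0}4(e_j/b_j)^2\qquad(x\in V,\ |x|=1,\text{ or }x=w^*).\tag{10}$$

**Step 5: Move the quantile.** By (6) and (8), $|\Lambda(v)|\ge c_1\pi_j-D\tau\pi_j\ge c_1\pi_j/2$. Among the vectors $h\in U\cup\mathbb Rv$ with $\Lambda(h)=1$, choose one that minimizes $|Ah|$. With $K=50/c_1$,
$$|Ah|\le K\sigma/\pi_j,\qquad|h|\le K/\pi_j,\qquad|\Lambda(u)|\,|Ah|\le|Au|\quad(u\in U).\tag{11}$$
For $h\in U$, the second bound follows from $|h|\le|Ah|/\sigma$. The third is the minimizing property.

Set
$$F_{j+1}=F_j+\{\alpha-F_j(z_{j+1})\}\,G_h.\tag{12}$$
While the density lies in $[1/2,2]$, the scalar factor has magnitude at most $2e_j$. By (6), (8) and (11), all derivatives of the increment through order $s+1$ are at most $2DK\tau$. The sum over $p+1$ stages is as small as desired when $c$ is small. Thus $P_{j+1}\in\mathcal P_s$, its density lies in $[1/2,2]$, and its quantile is $z_{j+1}$.

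Let $A'x=T_{P_{j+1}}G_x$. Lemma 4.1 gives, on $E_{j+1}$,
$$\|A'-A\|\le\varepsilon:=2\kappa De_j|Ah|\le2\kappa DK\tau\,b_{j-2}^{s+1}\sigma\le\nu\sigma/2.\tag{13}$$
Since $A\Phi_{j+1}=0$ and $\sigma_j(A'|E_{j-1})\ge\sigma/2$, property (H3) holds at stage $j+1$.

We also need to know how little a correction in $U$ changes the function near the new quantile. If $\varepsilon>0$, $u\in U$ and $|Au|\le50\varepsilon$, then (8), (11) and (13) give
$$|\Lambda(u)|\le100\kappa De_j,\qquad e_j|G_u'(z_{j+1})|\le\frac{50De_j\varepsilon}{b_{j-2}\,\sigma}\le e_j.\tag{14}$$
By (7), the sum of these bounds is less than half the right side of either (9) or (10).

**Step 6: Restore (H1).** Let $\sigma'=\sigma_{j+1}(A'|E_{j-1})$. If $\sigma'\ge\varepsilon$, then
$$|A'w|\le12(\sigma'+\varepsilon)+\varepsilon\le25\sigma',$$
and $w$ serves as the new $v$.

Otherwise $|Aw|\le24\varepsilon$. Apply Lemma C.3 in $E_{j-1}$ to $U$ and $\mathbb Rw$, with $N=24$. It gives $u\in U$ with
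$$|Au|\le50\varepsilon,\qquad|u|\le\tfrac12,\qquad|A'(w+u)|\le6\sigma'.$$
By (9) and (14), the normalization of $w+u$ satisfies (H1).

**Step 7: Restore (H2).** Let $\sigma''=\sigma_{j+2}(A'|E_j)$. If $\sigma''\ge\varepsilon$, then $|A'w^*|\le3\sigma''$, and (10) shows that $w^*$ serves as the new $w$.

Otherwise apply Lemma C.3 in $E_j$ to $U$ and $V$, with $N=0$. It gives a unit $x\in V$ and $u\in U$ with
$$|Au|\le2\varepsilon,\qquad|u|\le\tfrac12,\qquad|A'(x+u)|\le6\sigma''.$$
By (10) and (14), the normalization of $x+u$ satisfies (H2). This completes the induction.

**Step 8: Conclude.** Since $A$ has rank at most $p$, we reach $\sigma=0$ at some $j\le p+1$. Then $Av=0$ by (H1). Make one last move (12), with $z_{j+1}=z_j+e_j$ and $h=v/\Lambda(v)$. The bounds on $\Lambda(v)$ and on the increment in Step 5 still apply.

Lemma 4.1 gives $\theta(P_{j+1})=\theta(P_j)$. By (2), the common decision has regret at least $e_j^2/16\ge e_{p+1}^2/16$ under one of these laws. Step 1 now gives
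$$\log(1/\mathfrak R)\le C\rho^p\log(1/\tau)\le C'\rho^p\log(2\kappa p).\qquad∎$$

## C Technical Lemmas

### C.1 Local Polynomials in a Kernel

**Lemma C.1.** *Let $T$ be a linear map from smooth, compactly supported functions on $(0,1)$ to $\mathbb R^p$. Take $p+1$ points with disjoint open $b$-neighborhoods in $(0,1)$. At one of these points $z$, there are $G_0,G_1,G_2\in\ker T$ such that*
$$G_i(y)=((y-z)/b)^i\qquad(|y-z|\le b/2),$$
*with $\|G_i'\|_1\le Cp$ and $\|G_i^{(l)}\|_\infty\le C_sb^{-l}$ for $0\le l\le s+1$.*

*Proof.* Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. At each point $z$, form the three functions $u^i\chi(u)$, where $u=(y-z)/b$.

Among all their images under $T$, choose a basis of the span with maximal volume. This is the barycentric spanner of Awerbuch and Kleinberg (2008). By Cramer's rule, every image has coefficients of magnitude at most one in this basis.

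At least one point contributes no basis element. From each of its three functions, subtract the corresponding combination of basis functions. The subtracted functions are supported near the other points, and at most three overlap anywhere. The bounds follow. ∎

### C.2 Nondegenerate Points for Quadratics

**Lemma C.2.** *There is an absolute $c_0\in(0,1)$ with the following property. Given quadratics $g_1,g_2$ and a two-dimensional space $\mathcal V$ of quadratics, some interval of length $c_0$ in $[0,1]$ satisfies, at each of its points,*
$$|g_i|\ge c_0\|g_i\|_*\quad(i=1,2),\qquad|g|+|g'|\ge c_0\|g\|_*\quad(g\in\mathcal V).$$

*Proof.* Write $\mathcal V=\ker L$, with $\max_{i\le2}|L(\xi^i)|=1$. The quadratic $g_3(\xi)=L((\cdot-\xi)^2)$ has $\|g_3\|_*\ge1$. Applying $L$ to the Taylor expansion of $g\in\mathcal V$ at $\xi\in[0,1]$ gives
$$|g''|\,|g_3(\xi)|\le4\big(|g(\xi)|+|g'(\xi)|\big).$$
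So a lower bound on $|g_3(\xi)|$ yields the second assertion at $\xi$.

For three quadratics of norm one, $\max_{\xi\in[0,1]}\min_i|g_i(\xi)|$ is positive. By compactness, it is bounded below by an absolute constant. Such quadratics are $2$-Lipschitz on $[0,1]$, so half this bound holds on an interval of fixed length. ∎

### C.3 Repairing a Near-Kernel Vector

**Lemma C.3.** *Let $A,A':E\to\mathbb R^p$ be linear maps on a Euclidean space, with $\|A'-A\|\le\varepsilon$. Let $U,V\subset E$ have dimensions $j,m\ge1$, and let $\Pi$ be the orthogonal projection onto $AU$. Suppose that $\sigma>0$, $N\ge0$, and*
$$|Au|\ge\sigma|u|\quad(u\in U),\qquad|\Pi Ax|\le N\varepsilon|x|\quad(x\in V),\qquad4(N+1)\varepsilon\le\sigma.$$
*If $\sigma':=\sigma_{j+m}(A')\le\varepsilon$, there are a unit $x\in V$ and $u\in U$ with*
$$|Au|\le2(N+1)\varepsilon,\qquad|u|\le\tfrac12,\qquad|A'(x+u)|\le6\sigma'.$$

*Proof.* The hypotheses imply $U\cap V=\{0\}$. On $U$ we have $|\Pi A'u|\ge|Au|/2$, so $\Pi A'$ maps $U$ bijectively onto $AU$. For $x\in V$, let $u(x)\in U$ solve $\Pi A'(x+u(x))=0$. Then
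$$|Au(x)|\le2(N+1)\varepsilon|x|,\qquad|u(x)|\le|x|/2.$$

The space $U\oplus V$ has dimension $j+m$. By the min–max principle, it contains a nonzero $y=u_1+x+u(x)$ with $|A'y|\le\sigma'|y|$. Applying $\Pi$ gives $|u_1|\le2\sigma'|y|/\sigma\le|y|/2$. Hence $|y|\le3|x|$, and in particular $x\ne0$.

Since $(I-\Pi)Au_1=0$, applying $I-\Pi$ gives
$$|A'(x+u(x))|\le\sigma'|y|+\varepsilon|u_1|\le\sigma'|y|(1+2\varepsilon/\sigma)\le6\sigma'|x|.$$
Divide by $|x|$. ∎
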